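# Admissible Interactions for Two-Timescale Simulated Annealing in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing can be modified by a non-reversible drift or by attraction between several particles, and it has been proposed to learn these modifications by two-timescale stochastic approximation. We determine exactly which of them find the global minimum of every potential, in dimension at least two. Either there is no interaction, or the non-reversible drift is absent and the interaction weights are symmetric and depend only on distance. Every other choice converges to a wrong point for some potential, under all sufficiently slow logarithmic cooling. We also show that admissible interactions never lower the critical cooling constant, and we extend the classification to designs learned online.

## 1 Introduction

Simulated annealing finds the global minimiser of a function $V:\mathbb R^n\to\mathbb R$ by running a Langevin diffusion at a slowly decreasing temperature (Geman & Hwang, 1986; Chiang et al., 1987). Two common ways to accelerate the diffusion are to add a non-reversible drift (Hwang et al., 2005) and to couple several copies through an interaction matrix (Borovykh et al., 2021). Sharrock (2022, Section 2.2.2) proposed to parametrise either device by $\theta$, and to apply two-timescale stochastic approximation (TTSA) to the bilevel problem

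$$\min_\theta\ \mathcal U(\theta,z^*)\quad\text{subject to}\quad z^*\in\operatorname*{arg\,min}_z V(z),\tag{1}$$

where $\mathcal U$ measures speed, variance or communication cost.

The inner problem in (1) does not involve $\theta$, but the algorithm that solves it does. In this paper we ask over which designs the outer level may search, if the inner algorithm is still to find $z^*$ for an unknown $V$.

For gradient dynamics, the convergence of annealing is well understood (Holley et al., 1989; Fournier & Tardif, 2021). For networks, Swenson et al. (2019) prove convergence on undirected graphs, with a coupling that eventually dominates the gradient. Without gradient structure, annealing minimises an effective energy defined through spanning trees (Freidlin & Wentzell, 2012; Hwang & Sheu, 1990). On a finite state space, this agrees with a given energy under weak reversibility (Hajek, 1988; Trouvé, 1996). Closest to our work, a recent study of a two-variable model (arXiv:2512.08210) finds perturbatively that non-reciprocal couplings change the stationary weights of its metastable states. To our knowledge, the interactions that preserve the global minimiser have not been characterised.

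We give this characterisation for any number of particles and for position-dependent attractive weights. Every non-symmetric interaction matrix fails, even if it is doubly stochastic. Moreover, a non-reversible drift and a symmetric interaction matrix are each admissible alone, but never together. The main difficulty is that all particles see the same potential, so a counterexample cannot address them individually. We use a single family of five-well potentials which detects every inadmissible design.

## 2 Interacting Simulated Annealing in Continuous Time

### 2.1 The Algorithm

Fix $n\ge2$ and $N\ge2$. A *design* $(J,A)$ consists of a skew-symmetric $n\times n$ matrix $J$ and weights $A_{ij}:\mathbb R^n\times\mathbb R^n\to[0,\infty)$, $i\ne j$. Write $K_{ij}(x,y)=A_{ij}(x,y)(y-x)$. From a deterministic initial condition, the particles $z_t=(z_t^1,\dots,z_t^N)$ follow

$$\mathrm dz_t^i=\Big[-(I+J)\nabla V(z_t^i)+\sum_{j\ne i}K_{ij}(z_t^i,z_t^j)\Big]\mathrm dt+\sqrt{2\beta_t}\,\mathrm dv_t^i,\qquad \beta_t=\frac{c}{\log(e+t)},\tag{2}$$

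where the $v^i$ are independent standard Brownian motions. We write $\mathbf z^*=(z^*,\dots,z^*)$.

In the TTSA version, the design at time $t$ is $(J^{\theta_t},A^{\theta_t})$, where

$$\mathrm d\theta_t=-\gamma_t\,[G_t\,\mathrm dt+\Sigma_t\,\mathrm dw_t].\tag{3}$$

Here $\gamma_t$ is the learning rate, $w$ is a Brownian motion in the same filtration, and the bracket is a noisy estimate of the outer gradient.

### 2.2 Examples

**Gibbsian designs.** We call a design *Gibbsian* if either

- $A\equiv0$, or
- $J=0$ and $A_{ij}(x,y)=a_{ij}(|x-y|)$ with $a_{ij}=a_{ji}$.

At a fixed temperature $\beta$, the invariant density is then proportional to $e^{-H/\beta}$, where

$$H(z)=\sum_iV(z^i)+\sum_{i<j}\int_0^{|z^i-z^j|}r\,a_{ij}(r)\,\mathrm dr.\tag{4}$$

**Other designs.** The following are not Gibbsian:

- a directed ring, in which each particle is attracted to the next;
- a non-zero symmetric matrix used together with $J\ne0$;
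- the weights $\exp(-(x-y)^TQ(x-y))$, with $Q\succ0$ not a multiple of $I$.

In each case the interaction vanishes at consensus, so $\mathbf z^*$ is still an equilibrium.

## 3 Main Results

### 3.1 Convergence to the Global Minimum

**Assumption 3.1.** The potential $V$ is smooth, has only non-degenerate critical points, and has a unique global minimiser $z^*$. For some $k>0$, the map $\nabla V(z)-kz$ and all its derivatives are bounded.

**Assumption 3.2.** The weights are smooth and bounded. For some constants $\bar A_{ij}\ge0$, the maps $K_{ij}(x,y)-\bar A_{ij}(y-x)$ and all their derivatives are bounded.

These assumptions hold throughout. A design is *admissible* if, for every $V$ and all sufficiently large $c$, we have $z_t\to\mathbf z^*$ in probability from every initial condition.

**Theorem 3.3.** *A design is admissible if and only if it is Gibbsian. For any other design there are a potential $V$ and a point $\mathbf z$, with a coordinate in the basin of a non-global local minimum of $V$, such that $z_t\to\mathbf z$ in probability for all sufficiently large $c$ and every initial condition.*

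For constant weights we can say which particles are misled.

**Theorem 3.4.** *Let $J=0$, let $A$ be constant and non-symmetric, and set*

$$\mathcal I=\{i:\ A_{ij}>A_{ji}\text{ for some }j\}.$$

*In Theorem 3.3 one can choose $V$ with a non-global local minimum $m$ such that $\mathbf z^i$ lies in the basin of $m$ for $i\in\mathcal I$, and in the basin of $z^*$ otherwise. If $\mathcal I=\{1,\dots,N\}$, then $\mathbf z=(m,\dots,m)$.*

*Proof of both theorems.* See Appendices A–D. ∎

Thus, on a directed ring with $N\ge3$, all particles can agree on the wrong minimum. The same holds for every doubly stochastic matrix in which no row equals the corresponding column.

The mechanism is that of a Brownian ratchet (Reimann, 2002). Consider a follower attracted to an autonomous leader. We arrange that the follower crosses one barrier mainly during rare excursions of the leader, whose pull then does work on it. The follower crosses the next barrier after the leader has returned, and so does not repay that work. It can therefore settle in a higher well.

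### 3.2 Cooling Rate

For a function $H$ with a unique global minimiser, define the *critical depth*

$$c_*(H)=\sup_z\Big[\inf_\phi\max_t H(\phi_t)-H(z)\Big],$$

where $\phi$ ranges over continuous paths from $z$ to the minimiser. This is the classical threshold for the constant in logarithmic cooling (Holley et al., 1989; Fournier & Tardif, 2021). It is familiar that attraction raises barriers (e.g., Berglund et al., 2007), and we record the elementary version we need.

**Proposition 3.5.** *For a Gibbsian design, $c_*(H)\ge c_*(V)$, with equality if $A\equiv0$. The inequality is strict if $c_*(V)>0$, $A\not\equiv0$, and each $a_{ij}$ is either identically zero or positive at $0$.*

*Proof.* If $A\equiv0$, moving the particles to $z^*$ one at a time gives $c_*(H)\le c_*(V)$.

For the lower bound, assume $E=c_*(V)>0$. The bracket defining $c_*(V)$ is continuous and vanishes for large $|z|$, so it attains its maximum at some $m$. Let $D$ be the component of $\{V<V(m)+E\}$ containing $m$. Then $z^*\notin D$. Also $V\ge V(m)$ on $D$, since a lower point would have depth greater than $E$.

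Take a connected component $\mathcal C$ of the interaction graph. Start its particles at $m$ and the others at $z^*$. When a particle of $\mathcal C$ first reaches $\partial D$, the terms of $H$ involving $\mathcal C$ have increased by at least $E$. The other terms have not decreased.

Under the additional hypotheses, choose $|\mathcal C|\ge2$. An increase of exactly $E$ would require the boundary particle to coincide with a neighbour at level $V(m)$, which is impossible. Compactness of $\bar D$ makes the excess uniform. ∎

Consequently, if the outer objective is the critical cooling constant and $c_*(V)>0$, the unique optimal admissible constant matrix is $A=0$.

### 3.3 Online Learning of the Design

**Assumption 3.6.** The matrices $J^\theta$ are bounded, and the bounds in Assumption 3.2 are uniform in $\theta$. The maps $\theta\mapsto J^\theta$ and $\theta\mapsto A^\theta_{ij}$ are Lipschitz, the latter in the supremum norm. The processes $G,\Sigma$ are bounded and progressively measurable, and $\gamma_t=O(t^{-\eta})$ for some $\eta>0$.

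**Theorem 3.7.** *Suppose that Assumption 3.6 holds.*

1. *If every $(J^\theta,A^\theta)$ is Gibbsian, then $z_t\to\mathbf z^*$ in probability for every $V$ and all sufficiently large $c$, whether or not $\theta_t$ converges.*
2. *Suppose that the design at $\theta^*$ is not Gibbsian, and take the $V$ and $\mathbf z$ constructed for it in Theorem 3.3. For each $\kappa>0$ and all sufficiently large $c$, if $t^\kappa(\theta_t-\theta^*)\to0$ in probability, then $z_t\to\mathbf z\ne\mathbf z^*$ in probability.*

*Proof.* See Appendices A and D. ∎

## 4 Discussion

To guarantee the inner constraint in (1) for all potentials, the outer search should be restricted to Gibbsian designs. Within that class, any polynomially decaying learning rate suffices. The two acceleration devices can still be combined outside the form (2). Applying $I+J$ to the whole of $\nabla_{z^i}H$, including the interaction, preserves $e^{-H/\beta}$.

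Admissibility is a worst-case notion. Our counterexamples have high barriers and two wells of nearly equal depth, and a directed network may perform well on a particular potential. It would be useful to bound the possible error in terms of the curvature of $V$ and the asymmetry of $A$. We also leave open the case $n=1$, where our construction is unavailable, and the smallest cooling constant in Theorem 3.7.

## Appendix A: Reduction to Invariant Laws

We write $C$ for a constant that may change from line to line. Call a drift $b$ *dissipative* if, for some $k_0>0$,

$$(b(z)-b(z'))\cdot(z-z')\le C|z-z'|-k_0|z-z'|^2.\tag{5}$$

Let $b^\theta$ be the drift in (2). When it is dissipative, let $\mu^\theta_\beta$ be the invariant law at temperature $\beta$. A fixed design is the case in which $\theta_t$ is constant.

**Lemma A.1.** *Let $\vartheta_t$ be adapted, with $t^\kappa(\theta_t-\vartheta_t)\to0$ in probability. Suppose that $b^{\vartheta_t}$ satisfies (5) with fixed constants, and put $\alpha=\frac12\min(1,\eta,\kappa)$. For all sufficiently large $c$ and every bounded measurable $\varphi$,*

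$$\mathbb E\varphi(z_{t+t^\alpha})-\mathbb E\mu^{\vartheta_t}_{\beta_t}(\varphi)\to0.$$

*Proof.* **Moments.** Apply Itô's formula to $\sum_i|z^i|^{2l}$. By convexity, $K_{ij}$ contributes at most $A_{ij}|z^j|^{2l}$. The potential contributes $-2lk|z^i|^{2l}$ plus lower-order terms. Choosing $2lk>N\sup A_{ij}$ gives $\sup_t\mathbb E|z_t|^2<\infty$.

**Freezing.** Let $T=t^\alpha$. On $[t,t+T]$, use the clock $\mathrm ds=(\beta_r/\beta_t)\mathrm dr$. The temperature becomes the constant $\beta_t$, and the window has length at least $T/2$ for large $t$. The new drift differs from $b^{\vartheta_t}(z_r)$ by a process $h$ with

$$|h|\le C(T/t+|\theta_r-\vartheta_t|)(1+|z_r|).$$

Since $\sup_r|\theta_r-\theta_t|=O_{\mathbb P}(Tt^{-\eta})$ on the window,

$$\beta_t^{-1}\int|h|^2\mathrm ds=O_{\mathbb P}\big(T\log t\,(Tt^{-1}+Tt^{-\eta}+t^{-\kappa})^2\big)\to0.$$

Stop $h$ when this integral reaches a small threshold, and apply Girsanov's theorem and Pinsker's inequality. Up to an error $o(1)$ in total variation, we may replace $z$ on the window by the diffusion with drift $b^{\vartheta_t}$ and temperature $\beta=\beta_t$.

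**Mixing.** Couple this diffusion to a stationary copy by reflection (see Eberle, 2016). Until they meet, their distance $\rho$ has drift at most $C-k_0\rho$ and diffusion coefficient $\sqrt{8\beta}$. Define $g(0)=0$ and

$$g'(\rho)=\frac1{4\beta}\int_\rho^\infty\exp\Big(\frac1{4\beta}\int_\rho^u(C-k_0r)\,\mathrm dr\Big)\mathrm du.$$

Then $4\beta g''+(C-k_0\rho)g'=-1$. For $\beta\le1$ we have $0<g'\le e^{C_1/\beta}$, where $C_1$ depends only on the constants in (5). The mean coupling time is therefore $O(t^{C_1/c})$. This is $o(T)$ when $c>C_1/\alpha$. ∎

**Proof of sufficiency in Theorem 3.3, and of Theorem 3.7(1).** For a Gibbsian design, $\bar A$ is symmetric, so its graph Laplacian is positive semidefinite. Hence (5) holds, uniformly in $\theta$. Moreover,

$$0\le H(z)-\sum_iV(z^i)\le C|z-\mathbf z^*|^2.$$

Laplace's method gives $\mu^\theta_\beta\to\delta_{\mathbf z^*}$ uniformly in $\theta$. Apply Lemma A.1 with $\vartheta_t=\theta_t$. ∎

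## Appendix B: Reduction to a Finite Graph

Consider a finite connected graph with costs $\ell(\sigma,\sigma')$ on its oriented edges. Its *tree energy* $W(\sigma)$ is the least total cost of a spanning tree directed towards $\sigma$.

For a drift $b$, define the action $S(\phi)=\frac14\int|\dot\phi-b(\phi)|^2\mathrm dt$. Let $\mathcal V(z,z')$ be its infimum over paths of any duration from $z$ to $z'$. We use the following result of Freidlin & Wentzell (2012, Chapter 6, Section 4). For non-compact state spaces, see Hwang & Sheu (1990) and Puhalskii (2021).

**Theorem B.1.** *Let $b$ be smooth, Lipschitz and dissipative, with finitely many zeros, all hyperbolic. Suppose that every forward orbit converges to a zero, and that $\mathcal V(z,z')=\mathcal V(z',z)=0$ only if $z=z'$. Form the tree energy on the complete graph of stable zeros, with costs $\mathcal V$. If it has a unique minimiser, the invariant law of $\mathrm dz=b\,\mathrm dt+\sqrt{2\beta}\,\mathrm dv$ converges weakly to the point mass there as $\beta\to0$.*

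Let $\Gamma\subset\mathbb R^n$ be a smooth embedded arc with distinct marked points $m_1,s_1,m_2,\dots,s_4,m_5$, in this order. Assign a real value $u$ to each. Two configurations in $\{m_1,\dots,m_5\}^N$ are *adjacent* if they differ by the move of one particle $i$ across one point $s\in\{s_1,\dots,s_4\}$. With $B=(I+J)^{-1}$, give this move the cost

$$\ell(\sigma,\sigma')=u(s)-u(\sigma_i)-\sum_{j\ne i}\int_{\sigma_i}^{s}BK_{ij}(\xi,\sigma_j)\cdot\mathrm d\xi,\tag{6}$$

where the integral is along $\Gamma$.

**Proposition B.2.** *Suppose that $u$ has a unique minimum among $m_1,\dots,m_5$, and that the tree energy of (6) has a unique minimiser $\sigma$. There is a potential $V$ satisfying Assumption 3.1, with local minima $m_l$ and $V(m_l)=u(m_l)$, for which the drift in (2) is dissipative and $\mu_\beta\to\delta_{\mathbf z}$. Each $\mathbf z^i$ lies in the basin of $\sigma_i$, and $\mathbf z=\sigma$ if all the $\sigma_i$ are equal.*

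The proof is a first-order expansion of $\mathcal V$. Such expansions are a standard tool (e.g., Bouchet et al., 2016). We prove the one we need, which must hold across saddles.

*Proof.* **Step 1: the potential.** Parametrise $\Gamma$ so that the marks are at $1,\dots,9$, and extend it slightly. Take a smooth $V_1:\mathbb R\to\mathbb R$, equal to $t^2/2$ for large $|t|$, whose critical points are exactly $1,\dots,9$. Choose them non-degenerate, with values $0,1,0,\dots,1,0$.

Since $\Gamma'\cdot B^T\Gamma'>0$, the hyperplanes $(B^T\Gamma')^\perp$ are transverse to $\Gamma$. Choose a smooth frame $e_1,\dots,e_{n-1}$ for them which, preceded by $\Gamma'$, is positively oriented. The map

$$(t,r)\mapsto\Gamma(t)+\sum_l r_le_l(t)$$

embeds a thin closed ellipsoid around $[1,9]\times\{0\}$ and preserves orientation. By the disc theorem (Hirsch, 1976, Theorem 8.3.1), any such embedding extends to a diffeomorphism $\Theta$ of $\mathbb R^n$ equal to the identity outside a compact set.

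Define $V_0(\Theta(t,r))=V_1(t)+|r|^2/2$. Along $\Gamma$, the gradient $\nabla V_0$ is parallel to $B^T\Gamma'$, so $(I-J)\nabla V_0$ is tangent to $\Gamma$. Extend $u$ to a smooth compactly supported function, constant near each mark, and set

$$V=\epsilon^{-1}V_0+u.$$

For small $\epsilon$, this has the same critical points as $V_0$, satisfies Assumption 3.1, and makes the drift dissipative. Rescaling time and temperature, we may replace the drift by

$$b=-(I+J)\nabla U+\epsilon F,$$

where $J$ acts on each particle and

$$U(z)=\sum_iV_0(z^i),\qquad F^i(z)=-(I+J)\nabla u(z^i)+\sum_{j\ne i}K_{ij}(z^i,z^j).$$

From now on, $\sigma\neq\sigma'$ denote arbitrary configurations. Let $D_\sigma$ be the component of $\{U<1\}$ containing $\sigma$. By the form of $V_0$, the closures $\bar D_\sigma$ and $\bar D_{\sigma'}$ are disjoint unless the configurations are adjacent. In that case they meet at a single saddle $\mathbf s$, of index one and height $1$.

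At a critical point with Hessian $Q$, the symmetric part of $Q(I\pm J)Q$ is $Q^2\succ0$. By the inertia theorem (Ostrowski & Schneider, 1962), $(I\pm J)Q$ is hyperbolic and has as many eigenvalues in each half-plane as $Q$. If $(I\pm J)Qw=-aw$ with $a>0$ and $w\neq0$, then $w^TQw=-|Qw|^2/a<0$. The two branches of the corresponding invariant manifold at $\mathbf s$ therefore lie in $D_\sigma$ and $D_{\sigma'}$, respectively.

Thus $(I-J)\nabla U$ has exactly one orbit $\xi$ from $\sigma$ to $\mathbf s$. It moves particle $i$ along $\Gamma$ and leaves the others fixed. Likewise, $-(I+J)\nabla U$ has an orbit from $\mathbf s$ to $\sigma'$. Since $\nabla U(\xi)=B^T\dot\xi$,

$$\ell(\sigma,\sigma')=-\int_{\mathbb R}F(\xi)\cdot\nabla U(\xi)\,\mathrm dt.\tag{7}$$

**Step 2: a Lyapunov function.** Each critical point $\zeta$ of $U$ continues to a hyperbolic zero $\zeta_\epsilon=\zeta+O(\epsilon)$ of $b$. There are no other zeros, and the stable ones are the $\sigma_\epsilon$. Let $\chi$ be a cutoff of small support, equal to $1$ near $0$, and set

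$$\psi_\epsilon(z)=-\sum_\zeta\chi(z-\zeta)\,BF(\zeta_\epsilon)\cdot(z-\zeta),\qquad\Psi=U+\epsilon\psi_\epsilon,\qquad R=F+(I+J)\nabla\psi_\epsilon.$$

Then $b=-(I+J)\nabla\Psi+\epsilon R$. Both $R$ and $\nabla\Psi$ vanish at $\zeta_\epsilon$, and $\Psi(\zeta_\epsilon)=U(\zeta)+O(\epsilon^2)$. Non-degeneracy and the linear growth of $\nabla U$ give $|R|\le C|\nabla\Psi|$ everywhere, uniformly in small $\epsilon$.

Along a path $\phi$, put $f=\dot\phi-b$ and $g=f-2\nabla\Psi$. Direct computation and Young's inequality give

$$\tfrac12|\nabla\Psi|^2-|g|^2\le\dot\Psi\le-\tfrac12|\nabla\Psi|^2+|f|^2,\tag{8}$$

$$\tfrac14|f|^2=\dot\Psi-\epsilon R\cdot\nabla\Psi+\tfrac14|g|^2.\tag{9}$$

Outside small balls around the finitely many critical points, $|\nabla\Psi|$ is bounded below. Hence, uniformly in small $\epsilon$:

$(\ast)$ the diameter of a path tends to zero as $\int|\nabla\Psi||\dot\phi|\,\mathrm dt$ tends to zero.

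By (8), all forward orbits converge to zeros. For a closed path, (8) also gives $\int(|\nabla\Psi|^2+|\dot\phi|^2)\le CS(\phi)$. Together with $(\ast)$, this verifies the hypotheses of Theorem B.1.

**Step 3: upper bound.** Let $\sigma,\sigma'$ be adjacent. Follow $\xi$, and then the orbit from $\mathbf s$ to $\sigma'$, each over the time interval $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. These orbits converge exponentially at both ends. We can therefore complete them to a path from $\sigma_\epsilon$ to $\sigma'_\epsilon$ using unit-time segments of cost $O(\epsilon^2)$. On the two orbits, $f$ equals $2\nabla U-\epsilon F$ and $-\epsilon F$, respectively. By (7),

$$\mathcal V(\sigma_\epsilon,\sigma'_\epsilon)\le1+\epsilon\ell(\sigma,\sigma')+o(\epsilon).\tag{10}$$

**Step 4: lower bound.** Take any $\sigma\ne\sigma'$. Along a sequence $\epsilon\to0$, suppose that paths $\phi:[0,T]\to\mathbb R^{nN}$ join $\sigma_\epsilon$ to $\sigma'_\epsilon$ with $S(\phi)\le1+o(1)$. Let $t_*$ maximise $\Psi(\phi)$. Integrating (9) up to $t_*$ gives

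$$S(\phi)=\Psi(\phi_{t_*})-\Psi(\sigma_\epsilon)-\epsilon\int_0^{t_*}R\cdot\nabla\Psi+\frac14\int_0^{t_*}|g|^2+\frac14\int_{t_*}^T|f|^2.\tag{11}$$

The path leaves $D_\sigma$, so $\Psi(\phi_{t_*})\ge1-O(\epsilon)$. By (8), $\int|\nabla\Psi|^2\le C$. Hence the last two integrals in (11) tend to zero, and $\Psi(\phi_{t_*})\to1$.

Fix a small $\rho>0$. Consider the piece of $\phi$ between its first and last visits to $\{\Psi=1-\rho\}$. Use the left inequality in (8) before $t_*$, and the right inequality afterwards. On this piece they give

$$\int(|\nabla\Psi|^2+|\dot\phi|^2)\le C\rho+o(1).$$

By $(\ast)$, its diameter tends to zero as $\epsilon\to0$ and then $\rho\to0$. Its endpoints lie in $D_\sigma$ and $D_{\sigma'}$. Therefore $\sigma,\sigma'$ are adjacent, and the piece shrinks to their saddle $\mathbf s$.

The Morse lemma with parameter $\epsilon$ gives coordinates near $\mathbf s$ in which $\Psi=\Psi(\mathbf s_\epsilon)-r_1^2+|r'|^2$. The endpoints of the piece have $r_1$ of opposite signs. The piece thus meets $\{r_1=0\}$, and so

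$$\Psi(\phi_{t_*})\ge\Psi(\mathbf s_\epsilon)=1+O(\epsilon^2).\tag{12}$$

It remains to evaluate the integral of $R\cdot\nabla\Psi$. Let $t_0$ be the first time at which $\Psi(\phi)=1/2$. On $[0,t_*]$ we have

$$\dot\phi=(I-J)\nabla\Psi+\epsilon R+g,\qquad \|g\|_{L^2}\to0.$$

By Grönwall's inequality, a subsequence of $\phi_{t_0+\cdot}$ converges on bounded time intervals to a non-constant orbit of $(I-J)\nabla U$ through $D_\sigma$. Both $t_0$ and $t_*-t_0$ diverge, since this orbit cannot reach an equilibrium in finite time. The orbit stays in $\{U\le1\}$, so it converges to a critical point of height $1$. That point is $\mathbf s$, because the piece considered above shrinks to $\mathbf s$. The orbit is therefore $\xi$.

By (8), the integral of $|\nabla\Psi|^2$ over $[0,t_*]\setminus[t_0-L,t_0+L]$ is at most $2(U(\xi_{-L})+1-U(\xi_L))+o(1)$. Letting $L\to\infty$ and using $|R|\le C|\nabla\Psi|$, we obtain

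$$\int_0^{t_*}R\cdot\nabla\Psi\to\int_{\mathbb R}\big(F\cdot\nabla U+\nabla\psi_0\cdot\dot\xi\big)\,\mathrm dt=-\ell(\sigma,\sigma').$$

The last equality uses $\psi_0(\sigma)=\psi_0(\mathbf s)=0$. With (11) and (12), this proves equality in (10). We have also shown that $\liminf\mathcal V(\sigma_\epsilon,\sigma'_\epsilon)>1$ for non-adjacent pairs.

**Step 5: conclusion.** For small $\epsilon$, optimal trees use only adjacent pairs. The tree energy of $\mathcal V$ is thus $5^N-1+\epsilon W+o(\epsilon)$. Theorem B.1 gives the claim with $\mathbf z=\sigma_\epsilon$, where $\sigma$ minimises $W$. If all its coordinates agree, then $F(\sigma)=0$, so $\sigma_\epsilon=\sigma$. ∎

## Appendix C: The Five-Well Potential

Let $\xi$ now be any smooth embedded arc from $y$ to $x$ in $\mathbb R^n$. Define

$$\mathbf p_{ij}=\nabla_{y'}\int_\xi BK_{ij}(\xi,y')\cdot\mathrm d\xi\,\Big|_{y'=y},\qquad \mathbf q_{ij}=BK_{ji}(y,x).\tag{13}$$

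The first vector measures how a displacement of particle $j$ helps particle $i$ along $\xi$. The second measures the pull of $i$ on $j$ once $i$ has arrived.

Let $\nu$ be a unit vector not tangent to $\xi$ at $y$, and let $\tau>0$. Put $p_{ij}=\nu\cdot\mathbf p_{ij}$, $q_{ij}=\nu\cdot\mathbf q_{ij}$, and

$$\Delta_i=\sum_{j\ne i}\big[(q_{ij}-\tau)_+-(p_{ij}-\tau)_+-(q_{ij}-p_{ij}-\tau)_+\big].\tag{14}$$

**Proposition C.1.** *Let $\lambda\ne0$ satisfy $\lambda+\Delta_i\ne0$ for every $i$. There are $\Gamma$ and $u$ with the following properties.*

1. *The unique minimum of $u$ among the wells is $m_2$ if $\lambda>0$, and $m_4$ otherwise.*
2. *The tree energy of (6) has a unique minimiser. Its $i$-th coordinate is $m_2$ if $\lambda+\Delta_i>0$, and $m_4$ otherwise.*

We compute the tree energy by balancing fluxes, in the manner of Puhalskii (2021). Put $\Phi(\sigma,\sigma')=W(\sigma)+\ell(\sigma,\sigma')$. For every non-empty proper set $\mathcal B$ of configurations,

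$$\min_{\sigma\in\mathcal B,\ \sigma'\notin\mathcal B}\Phi(\sigma,\sigma')=\min_{\sigma\in\mathcal B,\ \sigma'\notin\mathcal B}\Phi(\sigma',\sigma),\tag{15}$$

where the minima are over edges. Indeed, by the Markov chain tree theorem, the chain with rates $e^{-\ell/\beta}$ has stationary weights proportional to $e^{-(W+o(1))/\beta}$. Its stationary fluxes into and out of $\mathcal B$ are equal, and (15) follows as $\beta\to0$.

**Lemma C.2.** *Let $\mathcal G$ be a set of configurations such that, for every non-empty $\mathcal B\subsetneq\mathcal G$, both minima in (15) are attained on edges within $\mathcal G$. Suppose that, on all edges within $\mathcal G$, a function $\mathcal E$ satisfies*

$$|\ell(\sigma,\sigma')-\ell(\sigma',\sigma)-\mathcal E(\sigma')+\mathcal E(\sigma)|\le r.$$

*Then the oscillation of $W-\mathcal E$ on $\mathcal G$ is at most $|\mathcal G|r$.*

*Proof.* Otherwise the ordered values of $W-\mathcal E$ have a gap greater than $r$. Let $\mathcal B$ consist of the configurations above the gap. Every edge from $\mathcal B$ to $\mathcal G\setminus\mathcal B$ has $\Phi(\sigma,\sigma')>\Phi(\sigma',\sigma)$, contradicting (15). ∎

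*Proof of Proposition C.1.* We first use a degenerate curve, on which differently labelled marks may coincide. It runs straight from $y+\delta\nu$ to $y$, follows $\xi$ to $x$, and then retraces itself. The marks are as follows.

| Mark | $m_1$ | $s_1$ | $m_2$ | $s_2$ | $m_3$ | $s_3$ | $m_4$ | $s_4$ | $m_5$ |
|---|---|---|---|---|---|---|---|---|---|
| Position | $y+\delta\nu$ | $y$ | $y$ | $x$ | $x$ | $y$ | $y$ | $y$ | $y+\delta\nu$ |
| $u$ | $\tau\delta$ | $0$ | $0$ | $3M$ | $2M$ | $3M$ | $\lambda\delta$ | $0$ | $(\lambda+\tau)\delta$ |

We take $M$ large and $\delta$ small. The constants in $O(\cdot)$ below depend on neither. Call moves across $s_1,s_4$ *fast*, and moves across $s_2,s_3$ *slow*. Let $X(\sigma)$ be the set of particles in $m_1$ or $m_5$.

**Step 1: coarse structure.** Let $d(\sigma)$ count the particles in $m_3$. Lemma C.2, applied to the whole graph with $\mathcal E=2Md$, gives $W=2Md+O(1)$ after subtracting a constant from $W$. If $d$ of the non-moving particles are in $m_3$, it follows that

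$$\Phi=2dM+O(1)\ \text{ on a fast edge},\qquad \Phi=(2d+3)M+O(1)\ \text{ on a slow edge}.\tag{16}$$

**Step 2: fast moves.** Let $\mathcal G$ be a connected component for fast moves, with $d$ particles in $m_3$. Every slow edge touching it has $\Phi\ge(2d+1)M-O(1)$. For large $M$, Lemma C.2 therefore applies to $\mathcal G$.

Suppose that particle $j$ joins $X$. Forces between particles within $\delta$ of $y$ are $O(\delta)$. By (6), the forward cost minus the backward cost is thus

$$\delta\Big(\tau-\sum_{l:\,\sigma_l=m_3}q_{lj}\Big)+O(\delta^2).$$

Let $\sigma^0$ be the configuration of $\mathcal G$ with $X=\emptyset$. The lemma gives

$$W(\sigma)=W(\sigma^0)+\delta\sum_{j\in X(\sigma)}\Big(\tau-\sum_{l:\,\sigma_l=m_3}q_{lj}\Big)+O(\delta^2).\tag{17}$$

Together with Step 1, this shows that all minimisers of $W$ lie in $\{m_2,m_4\}^N$.

**Step 3: slow moves.** Fix $i$. For $l=2,3,4$, let $w_l$ be the minimum of $W$ over configurations with $\sigma_i=m_l$ and all other particles in $\{m_2,m_4\}$. Put $I_i=\sum_{j\neq i}\int_\xi BK_{ij}(\xi,y)\cdot\mathrm d\xi$. When no other particle is in $m_3$, the slow moves of $i$ have the following costs, up to $O(\delta^2)$:

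$$\begin{aligned}
m_2\to m_3:&\quad 3M-I_i-\delta\sum_{j\in X}p_{ij},&\qquad m_3\to m_2:&\quad M,\\
m_3\to m_4:&\quad M+I_i+\delta\sum_{j\in X}p_{ij},& m_4\to m_3:&\quad 3M-\lambda\delta.
\end{aligned}$$

Apply (15) to $\{\sigma_i\in\{m_1,m_2\}\}$ and to $\{\sigma_i\in\{m_4,m_5\}\}$. By (16), all four minima are attained with no other particle in $m_3$. Using (17) and minimising over $X$, we obtain

$$\begin{aligned}
w_2+3M-I_i-\delta\sum_{j\neq i}(p_{ij}-\tau)_+&=w_3+M-\delta\sum_{j\neq i}(q_{ij}-\tau)_++O(\delta^2),\\
w_4+3M-\lambda\delta&=w_3+M+I_i-\delta\sum_{j\neq i}(q_{ij}-p_{ij}-\tau)_++O(\delta^2).
\end{aligned}$$

Subtraction gives

$$w_4-w_2=\delta(\lambda+\Delta_i)+O(\delta^2).$$

For small $\delta$, this determines every coordinate of every minimiser of $W$, and proves property 2. Property 1 is read from the table.

**Step 4: embedding.** Fix $M$ and $\delta$. Since $\nu$ is not tangent to $\xi$ and $\delta$ is small, the outward half of the curve is simple. Round its corner, displace the return half slightly to one side, and round the tip. This produces smooth embedded arcs of bounded length, with distinct marks, converging uniformly to the degenerate marked curve. The costs (6) converge, and hence so does $W$. Its unique minimiser is unchanged for a sufficiently close approximation. ∎

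## Appendix D: The Classification

**Lemma D.1.** *If $\Delta_i=0$ for all $i,\xi,\nu,\tau$, the design is Gibbsian.*

*Proof.* **Step 1: separating the pairs.** Differentiating (14) at small $\tau>0$ gives

$$\sum_{j\neq i}\big[\mathbf 1_{p_{ij}>0}+\mathbf 1_{q_{ij}-p_{ij}>0}-\mathbf 1_{q_{ij}>0}\big]=0.$$

Each summand is non-negative, so each vanishes. If $\mathbf p_{ij}$ and $\mathbf q_{ij}-\mathbf p_{ij}$ were both non-zero, we could choose $\nu$ orthogonal to neither. The summands for $\nu$ and $-\nu$ would then add up to at least $1$. Thus, for every pair and every arc,

$$\mathbf p_{ij}\in\{0,\mathbf q_{ij}\}.\tag{18}$$

**Step 2: a pair potential.** Suppose that $A_{ij}(y,y)>0$ for some $y$. Apply (18) to the segment from $y$ to $y+rw$, divide by $r$, and let $r\to0$. For every $w$, this gives

$$A_{ij}(y,y)B^Tw=A_{ji}(y,y)Bw.$$

Taking the inner product with $w$ shows that the two weights agree, and hence $B=B^T$. In all cases, therefore,

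$$A_{ij}(y,y)(B-B^T)=0.\tag{19}$$

Consider the one-form $\omega_y=BK_{ij}(x,y)\cdot\mathrm dx$ in the variable $x$. By (18), the integral of $\nabla_y\omega_y$ takes at most two values over arcs from $y$ to a given endpoint. Its first variation therefore vanishes. An embedded arc from $y$ can pass through any other point in any direction, so $\nabla_y\omega_y$ is closed.

It follows that $\mathrm d\omega_y$ is independent of $y$. At $y=x$ it is given by the antisymmetric part of $-A_{ij}(x,x)B$, which vanishes by (19). So $\omega_y$ is closed, and there is a smooth $P$ with

$$\nabla_xP(x,y)=A_{ij}(x,y)B(x-y),\qquad P(y,y)=0.\tag{20}$$

**Step 3: the case $J\ne0$.** Along $x_t=y+e^{tJ}w$, equation (20) gives

$$\frac{\mathrm d}{\mathrm dt}P(x_t,y)=-A_{ij}(x_t,y)|JBw|^2\le0.$$

The orbit returns arbitrarily close to $x_0$ at arbitrarily large times, so $P$ is constant along it. Hence $A_{ij}(y+w,y)=0$ whenever $JBw\ne0$. Such $w$ are dense, so $A_{ij}\equiv0$.

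**Step 4: the case $J=0$.** By (20), $P(\cdot,y)$ is constant on spheres centred at $y$. Since $P(x,y)=O(|x-y|^2)$, definition (13) gives $\mathbf p_{ij}=-\nabla_yP(x,y)$. By (18), this vector is parallel to $x-y$. Thus $P(x,\cdot)$ is constant on spheres centred at $x$.

Spheres of radius $r$ with centres at most $2r$ apart intersect. The value of $P(\cdot,y)$ on the sphere of radius $r$ is therefore independent of $y$. So $P$, and with it $A_{ij}$, depends only on $|x-y|$.

Now $\mathbf p_{ij}=a_{ij}(|x-y|)(x-y)$ and $\mathbf q_{ij}=a_{ji}(|x-y|)(x-y)$. At each distance, (18) gives $a_{ij}\in\{0,a_{ji}\}$ and $a_{ji}\in\{0,a_{ij}\}$. Hence $a_{ij}=a_{ji}$. ∎

**Proof of necessity in Theorem 3.3, and of Theorem 3.7(2).** If the design is not Gibbsian, Lemma D.1 provides data with some $\Delta_i\ne0$. Choose $\lambda$ strictly between $0$ and $-\Delta_i$, avoiding all the values $-\Delta_j$. Then $\lambda$ and $\lambda+\Delta_i$ have opposite signs.

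Propositions C.1 and B.2 give a potential whose global minimum is one of $m_2,m_4$, while $\mathbf z^i$ lies in the basin of the other. Lemma A.1 gives $z_t\to\mathbf z$ in probability for the fixed design. Taking $\vartheta_t=\theta^*$ gives the same conclusion for the learned design. ∎

**Proof of Theorem 3.4.** Take $\xi$ to be a segment of length $2$, and choose $\nu$ with $\nu\cdot(x-y)=1$. Then $p_{ij}=A_{ij}$ and $q_{ij}=A_{ji}$, so

$$\lim_{\tau\downarrow0}\Delta_i=-\sum_{j\ne i}(A_{ij}-A_{ji})_+.$$

This limit is negative for $i\in\mathcal I$ and zero otherwise. Choose $\lambda>0$ smaller than the absolute value of every non-zero limit, and then take $\tau$ small. We get $\lambda+\Delta_i<0$ for $i\in\mathcal I$, and $\lambda+\Delta_i>0$ otherwise. Propositions C.1 and B.2 and Lemma A.1 give the result, with $z^*=m_2$ and $m=m_4$. ∎
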